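# The Robust Persistence Threshold and a Limit Cycle for a Networked SIS Epidemic Model with Cooperative and Antagonistic Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of She, Liu, Sundaram, and Paré, in which an SIS epidemic and sign-switching opinions evolve over strongly connected networks. Their global results leave a gap between two extreme reproduction numbers. We classify the healthy equilibria and define $R_c$ as the smallest reproduction number among them. We prove that the epidemic persists uniformly, and continues to do so under small parameter changes, if and only if $R_c>1$. For almost all parameters, each solution either converges exponentially to a healthy equilibrium or eventually stays above a fixed infection level in every community. Deciding whether $R_c>1$ is coNP-hard. We also construct ten-community networks, with arbitrarily large reproduction numbers, on which one limit cycle attracts every solution that starts with some infection. This answers those authors' question about limit cycles, and shows that the endemic equilibrium asserted in their theorem on severe viruses need not exist.

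## I. Introduction

### A. Motivation

When public concern only tracks prevalence, it fades with the epidemic, and the virus can return. Antagonism changes this picture. A concerned community that opposes its skeptical neighbors may stay concerned after the infection has gone. Whether the virus can return then depends on which polarized opinion profiles can sustain themselves. In this article, we identify these profiles for the model in [1] and derive the resulting epidemic threshold.

### B. Literature Review

She, Liu, Sundaram, and Paré [1] coupled the networked SIS model [2] with a sign-switching version of Altafini's opinion dynamics [3], extending the cooperative model in [4]. Their reproduction number ranges from $R_{\min}$, under full concern, to $R_{\max}$, under full skepticism. The epidemic disappears if $R_{\max}\le1$ [1, Thm. 2]. For $R_{\min}>1$, [1, Thm. 3] gives an invariant set of infected states and asserts that an endemic equilibrium exists. Attractivity and the absence of limit cycles are left open. Between these regimes, the results for the uncontrolled system are local [1, Thm. 4].

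Xu, Masada, and Ishii [5] studied a discrete-time model with polar opinions and a single healthy equilibrium. Samadi, Caiza, Gracy, and Paré [6] added higher-order infections to the model in [1]. For $R_{\min}>1$, they proved instability of the healthy equilibria off the switching surfaces, and existence of an endemic equilibrium in a homogeneous setting. They note that these results do not establish uniform persistence.

Deriving persistence from growth rates near the invariant sets of the boundary is a classical idea [7], and robust versions appear in [8], [9]. We follow that idea. Those theorems concern continuous flows, whereas the present vector field is discontinuous and its solutions need not be unique, so we give a direct proof.

Periodic epidemics are known in other models, where they arise from imitation [10], prescribed relay hysteresis [11], or separated time scales [12]. Our example uses the last two mechanisms and standard singular perturbation ideas [13]. Its hysteresis is generated by the signed opinion dynamics.

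### C. Contribution

Under the standing assumption of [1], we obtain the following results.

1. We replace the hypothesis $R_{\min}>1$ of [1, Thm. 3] by the weaker condition $R_c>1$. Under it, every infected solution enters and remains in a fixed compact set of infected states. The condition is necessary and sufficient for robust persistence (Theorem 2).
2. We determine all healthy equilibria (Theorem 1). For almost all parameters, we prove a global alternative between extinction and persistence (Theorem 3). We also show that deciding persistence is coNP-hard.
3. We construct networks with arbitrarily large $R_{\min}$, no endemic equilibrium, and a limit cycle attracting all infected solutions (Theorem 4). Hence the existence assertion in [1, Thm. 3] needs an additional hypothesis, and we provide a sufficient one.

### D. Outline of the article

Section II recalls the model, and Section III collects preliminary facts. Section IV classifies the healthy equilibria. Section V contains the main results. Section VI gives an example, and Section VII concludes. The proofs are in the Appendix.

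### E. Notations

Let $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf e$, the indicator vector of $S\subseteq[n]$ is $\mathbf e_S$, and $\Phi_S=\operatorname{diag}(2\mathbf e_S-\mathbf e)$. Inequalities and minima of vectors are entrywise, and $u\gg v$ means strict inequality in every entry. We write $\|\cdot\|$ for the maximum norm, $\rho$ for the spectral radius, and $s$ for the spectral abscissa. The function $\operatorname{sgnm}(r)$ equals $1$ for $r\ge0$ and $-1$ for $r<0$.

## II. Modeling and Problem Formulation

### A. Coupled Epidemic-Opinion Dynamics

There are $n\ge2$ communities. Community $i$ has infected proportion $x_i\in[0,1]$ and opinion $o_i\in[-\frac12,\frac12]$. Put $p_i=o_i+\frac12$. The healing and infection rates are

$$d_i(o)=\delta_{\min}+(\delta_i-\delta_{\min})p_i,\qquad b_{ij}(o)=\beta_{ij}-(\beta_{ij}-\beta_{\min})p_i .$$

The second formula applies to edges $j\to i$ of the epidemic graph $G$. For other pairs, $b_{ij}=\beta_{ij}=0$. Let $D(o)=\operatorname{diag}(d_i(o))$, $B(o)=[b_{ij}(o)]$, and $X=\operatorname{diag}(x)$.

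The opinion graph $\bar G$ has unsigned weights $a_{ij}$, positive on its edges $j\to i$ and zero otherwise, with $a_{ii}=0$. Let $k_i=\sum_ja_{ij}$ and $L=\operatorname{diag}(k_i)-[a_{ij}]$. The edge $j\to i$ carries the sign $\operatorname{sgnm}(o_i)\operatorname{sgnm}(o_j)$. The model of [1] is therefore

$$\dot x=-D(o)x+(I-X)B(o)x, \tag{1}$$

$$\dot o_i=x_i-\tfrac12-(1+k_i)o_i+\operatorname{sgnm}(o_i)\sum_ja_{ij}|o_j|. \tag{2}$$

The state space is $\chi=[0,1]^n\times[-\frac12,\frac12]^n$. As in [6], a *solution* is a locally absolutely continuous map $[0,\infty)\to\chi$ satisfying (1)–(2) almost everywhere (a.e.). As in [1], an *equilibrium* is a zero of the right-hand side. We do not convexify the field at $o_i=0$. An equilibrium is *healthy* if $x=0$ and *endemic* otherwise. A solution is *infected* if $x(0)\ne0$.

### B. Problem Statements

**Definition 1.** The system is *uniformly persistent* if there is $\epsilon>0$ such that every infected solution satisfies $x(t)\ge\epsilon\mathbf e$ for all large $t$. It is *robustly persistent* if it is uniformly persistent for all sufficiently close rates and edge weights that satisfy Assumption 1 below on the same graphs.

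We ask when the system is robustly persistent, and whether a persistent epidemic must approach an equilibrium.

## III. Preliminaries

The following assumption, taken from [1], is in force throughout.

**Assumption 1.** Both graphs are strongly connected, $\delta_i\ge\delta_{\min}>0$ for all $i$, and $\beta_{ij}\ge\beta_{\min}>0$ on the edges of $G$.

The reproduction number of [1] is $R(o)=\rho(D(o)^{-1}B(o))$. It is continuous and nonincreasing in $o$, with extreme values $R_{\min}=R(\mathbf e/2)$ and $R_{\max}=R(-\mathbf e/2)$.

**Lemma 1** ([14, Sec. 2.1], [15, Prop. 1]). *The number $s(B(o)-D(o))$ is an eigenvalue of $B(o)-D(o)$ with a strictly positive left eigenvector. It has the sign of $R(o)-1$.*

**Lemma 2** ([2]). *For fixed $o$, system (1) has an equilibrium $x^*(o)$ attracting $[0,1]^n\setminus\{0\}$. It is zero if $R(o)\le1$ and strictly positive otherwise.*

**Lemma 3.** *At least one solution of (1)–(2) starts from every point of $\chi$.*

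For $t>0$, the matrix $e^{-Lt}$ is row stochastic with strictly positive entries. The same is thus true of

$$Q=(I+L)^{-1}=\int_0^\infty e^{-t}e^{-Lt}\,dt .$$

## IV. Equilibria of Epidemic-Opinion Dynamics

Let $S(o)=\{i:o_i\ge0\}$ be the set of concerned communities, and let $q_i=\frac12-|o_i|$. We apply the gauge transformation of [3] by multiplying (2) by $-\operatorname{sgnm}(o_i)$. Both $o_i$ and $|o_i|$ have zero derivative a.e. on $\{t:o_i(t)=0\}$. Hence every solution satisfies, a.e.,

$$\dot q=-(I+L)q+\mathbf e_S-\Phi_Sx,\qquad S=S(o(t)). \tag{3}$$

**Definition 2.** For $S\subseteq[n]$, let

$$h^S=Q\mathbf e_S,\qquad o^S=\Phi_S(\mathbf e/2-h^S).$$

The set $S$ is *admissible* if $h^S\le\mathbf e/2$.

The next lemma shows that switching goes in only one direction while infection is low.

**Lemma 4.** *Every solution has the following properties.*

1. *On any interval where $\|x\|\le\frac12$, the set $S(o(t))$ can only lose elements.*
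2. *If $S(o(t))=S$ on $(t_0,t_1)$, then on that interval*

$$\|o(t)-o^S\|=\|q(t)-h^S\|\le e^{-(t-t_0)}\|q(t_0)-h^S\|+\int_{t_0}^te^{-(t-\tau)}\|x(\tau)\|\,d\tau. \tag{4}$$

**Theorem 1.** *The map $S\mapsto(0,o^S)$ is a bijection from the admissible sets to the healthy equilibria. Every solution with $x(t)\to0$ converges to one of these equilibria.*

**Remark 1.** A formula equivalent to that for $o^S$ appears in [1, Thm. 1]. Admissibility determines which sign patterns actually occur. If $Q_{ij}$ is read as the share of influence that $j$ has on $i$, a concerned group can outlast the epidemic exactly when it holds at most half of the influence on every community. The empty set gives the consensus equilibrium $(0,-\mathbf e/2)$. Subsets of admissible sets are admissible, so another healthy equilibrium exists if and only if $Q_{ii}\le\frac12$ for some $i$.

## V. Stability Analysis of Epidemic-Opinion Dynamics

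### A. The Persistence Threshold

**Definition 3.** The *critical reproduction number* is

$$R_c=\min\{R(o^S):S\text{ is admissible}\}.$$

We have $R_{\min}\le R_c\le R_{\max}$. The first inequality is strict unless no rate depends on the opinions. Indeed, $o^S\ll\mathbf e/2$ for admissible $S$, and the spectral radius of an irreducible nonnegative matrix is strictly increasing in its entries [14].

**Theorem 2.** *System (1)–(2) is robustly persistent if and only if $R_c>1$. More precisely:*

1. *If $R_c>1$, there are $\epsilon,C>0$ such that every infected solution satisfies*
$$x(t)\ge\epsilon\mathbf e\qquad\text{for all }t\ge C\left(1+\log\frac1{\|x(0)\|}\right).$$
2. *If $R_c\le1$, there are arbitrarily close parameters for which some healthy equilibrium is locally exponentially stable.*

**Remark 2.** For $R_{\min}>1$, persistence also follows by comparing (1) with the SIS system at $o=\mathbf e/2$. That comparison gives no persistence when $R_{\min}\le1<R_c$. In this range, some opinion profiles would suppress the virus, but none of them can be sustained as the infection vanishes.

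**Corollary 1.** *Suppose $Q_{ii}>\frac12$ for all $i$, which holds if all $k_i\le1$. Then $R_c=R_{\max}$. The system is robustly persistent if $R_{\max}>1$. Otherwise, all solutions converge to $(0,-\mathbf e/2)$.*

On general networks, no polynomial-time test can replace the minimization in Definition 3 unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** *For rational parameters, deciding whether $R_c>1$ is coNP-hard. So is deciding uniform persistence.*

### B. Moderate Viruses

The next result is global and includes the moderate regime $R_{\min}<1<R_{\max}$. Call an admissible set *repelling* if $R(o^S)>1$. Call it *attracting* if $R(o^S)<1$ and $h^S\ll\mathbf e/2$. The parameters are *nondegenerate* if every admissible set is of one of these two types.

**Theorem 3.** *On any fixed pair of graphs, Lebesgue-almost all parameters are nondegenerate. For nondegenerate parameters, there is $\epsilon>0$ such that every infected solution does exactly one of the following:*

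1. *it converges exponentially to $(0,o^S)$ for an attracting set $S$;*
2. *it satisfies $x(t)\ge\epsilon\mathbf e$ for all large $t$.*

*For these parameters, the first case occurs on a nonempty open set of initial states if $R_c<1$, and never occurs if $R_c>1$.*

### C. Severe Viruses

We now show that persistence need not lead to an equilibrium. Take $n=10$ and a small $\mu>0$. Let both graphs consist of the directed cycles

$$1\to2\to\cdots\to9\to1\qquad\text{and}\qquad2\to10\to2 .$$

Set $\beta_{ij}=\beta_{\min}=1$ on every edge. The two edges entering node 2 have opinion weight $\mu^2$, and all other edges have opinion weight $\frac12$. The healing rates are

$$\delta_{\min}=\delta_{10}=\mu^3,\quad\delta_1=32\mu^2,\quad\delta_2=\mu,\quad\delta_3=3\mu^{-3},\quad\delta_j=3^{j-2}\mu^{-1}\ \ (4\le j\le9).$$

**Theorem 4.** *For all sufficiently small $\mu$, this network satisfies Assumption 1 and $R_{\min}\ge\mu^{-2}$. It has an orbitally asymptotically stable periodic orbit that attracts every infected solution. On this orbit, $x_1$ oscillates between $\frac14+O(\mu)$ and $\frac34+O(\mu)$. In particular, there is no endemic equilibrium.*

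**Remark 3.** In this network, infection in community 1 increases the concern of community 2. Antagonism then makes communities $3,\dots,9$ more skeptical, which sends more infection back to community 1. As a result, $x_1$ rises until community 1 becomes concerned, and falls until it becomes skeptical again.

The proof of [1, Thm. 3] finds an equilibrium of each subsystem with frozen signs. Such a point need not have the signs that were frozen, which is why the existence assertion can fail. The invariance assertion is unaffected. The following condition restores existence and also applies to moderate viruses.

**Proposition 2.** *Let $\underline x=x^*(\mathbf e/2)$ and $\bar x=x^*(-\mathbf e/2)$. If $R_{\max}>1$ and $Q\min(\bar x,\mathbf e-\underline x)\ll\mathbf e/2$, then an endemic equilibrium exists.*

## VI. Example

Let $G$ be a directed cycle on four nodes, with $\beta_{ij}=\beta_{\min}=\beta$, $\delta_{\min}=1$, and $\delta_i=6$. Let $\bar G$ be complete with unit weights. Then $R_{\max}=\beta$ and $R_{\min}=\beta/6$, so [1, Thms. 2 and 3] do not cover $1<\beta\le6$.

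Here $Q=(I+\mathbf e\mathbf e^T)/5$, and the admissible sets are the empty set and the singletons. A singleton gives healing rates $4,2,2,2$ in some order. Thus $R_c=\beta/2^{5/4}$, and the epidemic is robustly persistent exactly when $\beta>2^{5/4}\approx2.38$. For $1<\beta<2^{5/4}$, the four polarized healthy equilibria are locally exponentially stable. Every infected solution that dies out converges to one of them.

## VII. Conclusion

Robust persistence in the model of [1] is decided by the smallest reproduction number over the admissible concerned groups. Above this threshold, sign switching can exclude all endemic equilibria and force periodic outbreaks. We have not characterized when persistent solutions exist for $R_c<1<R_{\max}$, or when an endemic equilibrium is globally attracting. Both are natural questions for further work.

## Appendix

Auxiliary symbols are local to each proof.

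### Proof of Lemma 3

Solutions are uniformly Lipschitz and $\chi$ is compact. It therefore suffices to prove local existence from every point, since a maximal solution is then global.

For $\sigma\in\{\pm1\}^n$, couple (1), with $o_i=\sigma_iu_i$, to

$$\dot u_i=\sigma_i(x_i-\tfrac12)-(1+k_i)u_i+\sum_ja_{ij}u_j,\qquad u_i(0)=|o_i(0)|.$$

This polynomial field does not point outward on any face of $\chi$, so its analytic solution stays in $\chi$. Assign $\sigma_i=\operatorname{sgnm}(o_i(0))$ wherever $o_i(0)\neq0$. We assign the other signs in stages $\ell=0,1,\dots$, maintaining the following properties before stage $\ell$:

- The Taylor coefficients of $x$ and $u$ through order $\ell$ do not depend on the unassigned signs.
- These coefficients vanish for unassigned $u_i$. Each assigned $u_j$ has a positive leading coefficient, of order at most $\ell$.
- If $i$ is unassigned and $a_{ij}>0$, the coefficients of $u_j$ below order $\ell$ vanish.

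For unassigned $i$, let $\alpha$ and $\alpha'$ be the coefficients of order $\ell$ in $x_i-\frac12$ and $\sum_ja_{ij}u_j$. Then $\alpha'\ge0$, and the next coefficient of $u_i$ is $(\sigma_i\alpha+\alpha')/(\ell+1)$. Unless $\alpha=\alpha'=0$, assign $\sigma_i=\operatorname{sgnm}(\alpha)$. This preserves the three properties.

If $i$ is never assigned, set $\sigma_i=1$. Analyticity gives $u_i\equiv0$. All other $u_i$ are positive for small $t>0$. Thus $\operatorname{sgnm}(o_i(t))=\sigma_i$ for all $i$ and small $t>0$, as required. ∎

### Proof of Lemma 4

While $o_i<0$ and $x_i\le\frac12$, equation (2) gives $\dot o_i\le-(1+k_i)o_i$. Hence $e^{(1+k_i)t}o_i$ is nonincreasing and cannot reach zero. This proves 1).

For 2), we have $o-o^S=-\Phi_S(q-h^S)$, and (3) gives

$$\tfrac d{dt}(q-h^S)=-(I+L)(q-h^S)-\Phi_Sx.$$

Apply variation of constants, using $\|e^{-(I+L)t}\|=e^{-t}$. ∎

### Proof of Theorem 1

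At a healthy equilibrium with $S(o)=S$, equation (3) gives $q=h^S$. Since $q\le\mathbf e/2$, the set $S$ is admissible and $o=o^S$.

Conversely, let $S$ be admissible. For $i\notin S$,

$$(1+k_i)h_i^S=\sum_ja_{ij}h_j^S\le k_i/2,$$

so $h_i^S<\frac12$. Therefore $S(o^S)=S$. This shows both that $(0,o^S)$ is an equilibrium and that the map is injective.

If $x(t)\to0$, Lemma 4 shows that $S(o(t))$ is eventually a constant set $S$, and that $q\to h^S$ and $o\to o^S$. Again $q\le\mathbf e/2$ makes $S$ admissible. ∎

### Proof of Theorems 2 and 3

*Step 1: Constants.* Let $\Lambda=\max_i(\delta_i+\sum_j\beta_{ij})$ and $B_{\min}=B(\mathbf e/2)$. Equation (1) gives $\dot x\ge(B_{\min}-\Lambda I)x$. Hence, for $\tau\ge0$,

$$x(t+\tau)\ge e^{-\Lambda\tau}e^{\tau B_{\min}}x(t)\ge e^{-\Lambda\tau}x(t). \tag{5}$$

For each repelling or attracting $S$, let $\nu^S$ be the left eigenvector in Lemma 1 at $o^S$, scaled so that its entries sum to one. Put $V_S=(\nu^S)^Tx$. Choose $C_1\ge1$ such that $\|x\|/C_1\le V_S\le\|x\|$ for all these sets.

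As $(x,o)\to(0,o^S)$, the row vector $(\nu^S)^T[-D(o)+(I-X)B(o)]$ tends to $s(B(o^S)-D(o^S))(\nu^S)^T$. There are finitely many sets, so we can choose $\gamma>0$ and $\eta\in(0,\frac12)$ with the following properties.

**(a)** We have $\|h^S\|>\frac12+2\eta$ for inadmissible $S$, and $\|h^S\|<\frac12-3\eta$ for attracting $S$.

**(b)** If $\|x\|\le\eta$ and $\|o-o^S\|\le3\eta$, then $\dot V_S\ge\gamma V_S$ for repelling $S$, and $\dot V_S\le-\gamma V_S$ for attracting $S$.

Set

$$\eta_0=\frac{\eta}{2C_1},\qquad T=\log\frac1\eta,\qquad\kappa=\frac{e^{-(\Lambda+\gamma)T}}{C_1}.$$

*Step 2: Trapping neighborhoods.* For attracting $S$, define

$$U_S=\{(x,o)\in\chi:\|x\|\le\eta_0,\ \|o-o^S\|\le2\eta\}.$$

Suppose a solution is in $U_S$ at time $t_0$. As long as the bounds in (b) hold, (a) gives $S(o)=S$. Then (b) and (4) give

$$\|x(t)\|\le C_1e^{-\gamma(t-t_0)}\|x(t_0)\|\le\eta/2,\qquad\|o(t)-o^S\|\le5\eta/2.$$

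These bounds are strictly stronger than those in (b), so they hold for all $t\ge t_0$. Substituting the first into (4) shows that $(0,o^S)$ is locally exponentially stable and attracts $U_S$. This step does not require nondegeneracy.

*Step 3: Growth outside these neighborhoods.* Assume nondegeneracy, and take an infected solution that never enters any $U_S$. Suppose $\|x\|\le\eta_0$ on $[t_0,t_1]$. By Lemma 4, this interval splits into at most $n+1$ pieces, on the interior of each of which $S(o)$ is constant.

Consider a piece of length $\ell$, with concerned set $S$. If $\ell\le T$, then (5) shows that $\|x\|$ is multiplied across it by at least $e^{-\Lambda T}\ge\kappa e^{\gamma\ell}$.

Suppose $\ell>T$. Since $\|q-h^S\|\le1$ at the start of the piece, (4) gives

$$\|o-o^S\|=\|q-h^S\|\le2\eta$$

after its first $T$ time units. By (a) and $q\le\mathbf e/2$, the set $S$ is admissible. It is not attracting, because the solution avoids $U_S$. Thus it is repelling. By (5) and (b), the multiplier across the piece is at least

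$$C_1^{-1}e^{-\Lambda T}e^{\gamma(\ell-T)}=\kappa e^{\gamma\ell}.$$

Multiplying over all pieces yields

$$\|x(t_1)\|\ge\kappa^{n+1}e^{\gamma(t_1-t_0)}\|x(t_0)\|. \tag{6}$$

If $\|x(0)\|<\eta_0$, then (6) forces $\|x\|$ to reach $\eta_0$ by time

$$\frac1\gamma\log\frac{\eta_0}{\kappa^{n+1}\|x(0)\|}.$$

Once $\|x\|\ge\eta_0$ has occurred, apply (6) from the start of each excursion below $\eta_0$. This gives $\|x\|\ge\kappa^{n+1}\eta_0$ at all later times. The matrix $e^{B_{\min}}$ is strictly positive. By (5), from one time unit later onward,

$$x(t)\ge\epsilon\mathbf e,\qquad\epsilon=e^{-\Lambda}\kappa^{n+1}\eta_0\min_{i,j}[e^{B_{\min}}]_{ij}.$$

This proves the alternative in Theorem 3.

If $R_c>1$, all admissible sets are repelling. The parameters are then nondegenerate and there are no sets $U_S$, which proves part 1) of Theorem 2. If the parameters are nondegenerate and $R_c<1$, a minimizing set is attracting. Step 2 then supplies the open set in Theorem 3.

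*Step 4: Robustness.* For each $S$, both $h^S$ and $R(o^S)$ depend continuously on the parameters. Under small perturbations, inadmissible sets remain inadmissible, and inequalities $R(o^S)>1$ are preserved. Thus $R_c>1$ is an open condition, and it implies robust persistence.

*Step 5: Necessity.* Suppose $S$ is admissible and $R(o^S)\le1$. Multiply all infection rates, including $\beta_{\min}$, by a factor slightly below one. This leaves $o^S$ unchanged and makes $R(o^S)<1$.

Next multiply all opinion weights by $1+\tau$, where $\tau>0$, and let $Q_\tau=(I+(1+\tau)L)^{-1}$. Then

$$Q_\tau\mathbf e_S=Q_\tau(I+L)h^S=\frac{I+\tau Q_\tau}{1+\tau}\,h^S.$$

The last matrix is strictly positive and row stochastic. Also $h^S\le\mathbf e/2$, and $h^S\ne\mathbf e/2$ because $(I+L)\mathbf e/2\ne\mathbf e_S$. Hence $Q_\tau\mathbf e_S\ll\mathbf e/2$.

For small $\tau$, the set $S$ is therefore attracting for the perturbed system. Step 2 proves part 2) of Theorem 2, which excludes robust persistence.

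*Step 6: Genericity.* Each $h_i^S-\frac12$ is a rational function of the opinion weights. It tends to $\pm\frac12$ as the weights tend to zero, so its zero set has measure zero. With the other parameters fixed, $R(o^S)$ is homogeneous of degree one in the infection rates. By Fubini's theorem, $\{R(o^S)=1\}$ also has measure zero. All parameters outside these finitely many sets are nondegenerate. ∎

### Proof of Corollary 1

The identity $(I+L)Q=I$ gives $(1+k_i)Q_{ii}=1+\sum_ja_{ij}Q_{ji}>1$. Thus $k_i\le1$ implies $Q_{ii}>\frac12$. If all $Q_{ii}>\frac12$, only the empty set is admissible, so $R_c=R_{\max}$. For $R_{\max}>1$, apply Theorem 2. For $R_{\max}\le1$, comparison with the cooperative system (1) at $o=-\mathbf e/2$ and Lemma 2 give $x\to0$. Theorem 1 completes the proof. ∎

### Proof of Proposition 1

We reduce from the NP-complete problem Partition [16]. Given positive integers $w_1,\dots,w_m$ with even sum $N\ge4$, it asks whether some $S\subseteq[m]$ has $w(S):=\sum_{i\in S}w_i=N/2$.

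Let $n=m+1$, $w_n=4/N$, $\kappa=N+w_n$, and $Z=\kappa+w_n(\kappa-1)/2$. For $j\ne i$, set $a_{ij}=w_j$ if $i\le m$, and $a_{nj}=w_j/\kappa$. With $H=w^Th^S/\kappa$, the equation $(I+L)h^S=\mathbf e_S$ reads

$$h_i^S=\frac{[\mathbf e_S]_i+\kappa H}{1+\kappa}\quad(i\le m),\qquad h_n^S=\frac{[\mathbf e_S]_n+H}{2}.$$

For nonempty $S$ we have $0<H\le1$, so no admissible set contains $n$. For $S\subseteq[m]$, substitution into the definition of $H$ gives $H=w(S)/Z$. A nonempty such set is admissible exactly when

$$w(S)\le\frac{Z(\kappa-1)}{2\kappa}=\frac{N+1}2+\frac4{N^2}+\frac1{N\kappa}.$$

The right-hand side lies strictly between $N/2$ and $N/2+1$. Thus the admissible sets are the $S\subseteq[m]$ with $w(S)\le N/2$, and all of them satisfy $h^S\ll\mathbf e/2$.

Let $G$ be a directed $n$-cycle with $\beta_{ij}=\beta_{\min}=2$. Take $\delta_i=\delta_{\min}=1$ for $i\le m$, and $\delta_n=1+4Z(2^n-1)/(N-1)$. All parameters have polynomial bit length. For admissible $S$,

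$$R(o^S)^n=\frac{2^n}{1+(2^n-1)\,2w(S)/(N-1)}.$$

If a partition exists, it gives an attracting set, so $R_c<1$ and uniform persistence fails. Otherwise $R_c>1$, and uniform persistence holds by Theorem 2. ∎

### Proof of Theorem 4

Assumption 1 holds for small $\mu$. The principal submatrix on nodes 2 and 10 gives $R_{\min}\ge(\delta_2\delta_{10})^{-1/2}=\mu^{-2}$.

Below, the positive constants $c,C$ and the constants in $O(\cdot)$ are independent of $\mu$ and of the solution. The time from which an eventual bound holds may depend on both.

*Step 1: Eventual bounds.* We repeatedly use the following comparison. Suppose $r\ge0$ and $\dot r=a(t)-b(t)r$, where eventually $0\le a_1\le a\le a_2$ and $0<b_1\le b\le b_2$. Then

$$a_1/b_2\le\liminf r\le\limsup r\le a_2/b_1.$$

All $k_i\le\frac12$, so the last term of (2) has modulus at most $\frac14$. Thus $o_i$ is eventually positive if eventually $x_i\ge\frac78$, and eventually negative if eventually $x_i\le\frac18$. We also use $d_i\ge\delta_ip_i\ge\delta_iq_i$.

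Take an infected solution. By (5), $x(t)\gg0$ for $t>0$. Since $d_2,d_{10}\le\mu$, the function $r=\min(x_2,x_{10})$ satisfies $\dot r\ge r(1-\mu-r)$ a.e. Eventually, therefore, $x_2,x_{10}\ge1-2\mu$ and $o_2,o_{10}>0$. In particular, $d_2\in[\mu/2,\mu]$. The equations

$$\tfrac d{dt}(1-x_2)=d_2x_2-(x_1+x_{10})(1-x_2),$$

$$\dot q_2=(1-x_2)+\mu^2(q_1+q_{10})-(1+2\mu^2)q_2$$

show that $1-x_2$ and $q_2$ eventually lie in $[c\mu,C\mu]$. Equation (3) then gives $q_{10}\le C\mu$ eventually.

For $3\le j\le9$, equation (3) gives $\dot q_j\ge\frac12q_{j-1}-\frac32q_j$, whatever the sign of $o_j$. Inductively, $q_j\ge c\mu$ eventually. Hence $d_3\ge c\mu^{-2}$, and $d_j\ge c$ for $4\le j\le9$.

From $\dot x_j\le x_{j-1}-d_jx_j$, we now obtain eventually $x_j\le C\mu^2$, and so $o_j<0$, for $3\le j\le9$. Finally, $\dot q_j=x_j+\frac12q_{j-1}-\frac32q_j$ gives $q_j\le C\mu$ eventually for these indices.

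*Step 2: Rescaling.* In the region where $o_2,o_{10}>0$ and $o_3,\dots,o_9<0$, introduce the affine coordinates $\xi=x_1$, $p=p_1$, and

$$1-x_{10}=\mu v_0,\qquad1-x_2=\mu v_1,\qquad q_{10}=\mu v_{10}/3,$$

$$q_j=3^{2-j}\mu v_j\ \ (2\le j\le9),\qquad x_j=\mu^2w_j\ \ (3\le j\le9).$$

Write $y=(v_0,\dots,v_{10},w_3,\dots,w_9)$ and $z=(y,p)$. Let $Y(\xi)$ be the value of $y$ given by

$$v_0=0,\qquad v_1=\dots=v_{10}=\frac1{1+\xi},\qquad w_j=(1+\xi)^{j-2}.$$

By Step 1, $y$ eventually stays in a compact box $K$, independent of $\mu$, on which $v_3,\dots,v_9\ge c$. Enlarge $K$, keeping this property, so that its interior contains $Y([0,1])$. For small $\mu$, the opinions $o_2,\dots,o_{10}$ are bounded away from zero when $y\in K$.

Define the *mode* by $\theta=0$ if $p<\frac12$ and $\theta=1$ otherwise. Substitution in (1) and (3) gives

$$\begin{aligned}
\dot v_0&=-v_0+O(\mu),\\
\dot v_1&=1-(1+\xi)v_1+O(\mu),\\
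\dot v_2&=v_1-v_2+O(\mu),\\
\dot v_j&=\tfrac32(v_{j-1}-v_j)+O(\mu)&&(3\le j\le9),\\
\dot v_{10}&=3v_0+\tfrac32(v_2-v_{10}),\\
\mu^2\dot w_3&=1-v_3w_3+O(\mu),\\
\dot w_j&=w_{j-1}-v_jw_j+O(\mu)&&(4\le j\le9),
\end{aligned} \tag{7}$$

together with

$$\dot p=\xi+\tfrac\theta2-\tfrac32p+\tfrac12(-1)^\theta3^{-7}\mu v_9, \tag{8}$$

$$\dot\xi=\mu^2\big[(1-\xi)w_9-32p\xi+O(\mu)\big]. \tag{9}$$

In each mode the remainders are polynomials, and their first derivatives in the state variables are also $O(\mu)$. The leading terms of (7) vanish at $y=Y(\xi)$. Write the system as

$$\Gamma\dot z=g_\theta(\xi,z),\qquad\dot\xi=\mu^2f(\xi,z),$$

where $\Gamma$ is diagonal with entries $1$ and $\mu^2$.

*Step 3: A contraction estimate.* The Jacobian in $z$ of the leading terms of (7)–(8) is lower triangular. For $y\in K$, its entries are bounded and its diagonal entries are at most $-c$. Use the norm $|\eta|=\max_i\vartheta^i|\eta_i|$, with a sufficiently small fixed $\vartheta>0$. There is then a fixed $\lambda>0$ such that

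$$J_{ii}+\sum_{j\ne i}\vartheta^{i-j}|J_{ij}|\le-\lambda$$

whenever $J$ is within $O(\mu)$ of an average of these Jacobians and $\mu$ is small.

Suppose $\Gamma\dot\eta=J(t)\eta+b(t)$ for such matrices, with $|b|\le\bar b$. Consider a component attaining the norm. Since $0<\Gamma_{ii}\le1$, we get $\frac d{dt}|\eta|\le-\lambda|\eta|+\bar b$ a.e. where $|\eta|\ge\bar b/\lambda$. Consequently,

$$|\eta(t)|\le e^{-\lambda(t-t_0)}|\eta(t_0)|+\bar b/\lambda. \tag{10}$$

The same argument applies to the $y$ coordinates alone. Apply it to $\eta=y-Y(\xi)$, averaging the Jacobian over the segment from $Y(\xi)$ to $y$. Since $\dot\xi=O(\mu^2)$, we may take $\bar b=C_2\mu$, regardless of switching. The set

$$\mathcal T=\{|y-Y(\xi)|\le2C_2\mu/\lambda\}\cap\chi$$

is therefore forward invariant, and every infected solution enters it. From now on we work in $\mathcal T$.

*Step 4: Motion within one mode.* Define

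$$N(\xi)=(1-\xi)(1+\xi)^7,\qquad F_\theta(\xi)=N(\xi)-\tfrac{32}3\xi(2\xi+\theta).$$

On $(0,1)$,

$$\frac d{d\xi}\log\frac{N(\xi)}{\xi(2\xi+1)}=-\frac{3\xi(2\xi-1)^2+7\xi^2-5\xi+1}{\xi(1-\xi^2)(2\xi+1)}<0,$$

because $7\xi^2-5\xi+1$ has negative discriminant. Multiplying the decreasing function $N(\xi)/(\xi(2\xi+1))$ by $2+1/\xi$ shows that $N(\xi)/\xi^2$ is also decreasing. Moreover, $F_0(0)=1$, $F_1(1)=-32$, and

$$F_0(\tfrac34)=\frac{7^7}{4^8}-12>0,\qquad F_1(\tfrac14)=\frac{3\cdot5^7}{4^8}-4<0.$$

It follows that

$$F_0>0\text{ on }[0,\tfrac34],\qquad F_1<0\text{ on }[\tfrac14,1]. \tag{11}$$

Suppose the mode equals $\theta$ a.e. on an interval starting at $t_0$. The solution is smooth on that interval. Put $T=1/\mu$. For $t\ge t_0+T$ in the interval, (8) and (9) give

$$p=\frac{2\xi+\theta}3+O(\mu),\qquad\dot\xi=\mu^2[F_\theta(\xi)+O(\mu)]. \tag{12}$$

In mode 0, the bound $p\le\frac12$ forces $\xi\le\frac34+O(\mu)$. In mode 1, the bound $p\ge\frac12$ forces $\xi\ge\frac14-O(\mu)$. Hence (11) gives $(-1)^\theta\dot\xi\ge c\mu^2$.

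Next apply (10) to

$$\Gamma\ddot z=(\partial_zg_\theta)\dot z+(\partial_\xi g_\theta)\dot\xi.$$

Since $|\dot z(t_0)|\le C\mu^{-2}$, we obtain $|\dot z|\le C\mu^2$ for $t\ge t_0+T$. Differentiating (8) then gives $\ddot p=\dot\xi-\frac32\dot p+O(\mu^3)$. Integrating over a further time $T$, we conclude that

$$(-1)^\theta\dot\xi\ge c\mu^2,\qquad(-1)^\theta\dot p\ge c\mu^2,\qquad|\dot z|\le C\mu^2\qquad(t\ge t_0+2T). \tag{13}$$

In particular, neither mode can last longer than $C\mu^{-2}$.

*Step 5: Every infected solution alternates between the modes.* On the surface $p=\frac12$, the two fields satisfy

$$\dot p=\xi-\tfrac34+O(\mu)\ \ \text{in mode 0},\qquad\dot p=\xi-\tfrac14+O(\mu)\ \ \text{in mode 1}. \tag{14}$$

The surface can thus be reached from below only if $\xi\ge\frac34-O(\mu)$, and from above only if $\xi\le\frac14+O(\mu)$. Also, $p\ne\frac12$ at almost every time with $\xi\ge\frac13$. Indeed, $\dot p=0$ a.e. on a level set of $p$, whereas the mode 1 equation would give $\dot p>0$.

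Suppose $\xi<\frac12$ for all large times. Then either $p\ge\frac12$ at all those times, or $p<\frac12$ at one of them and forever afterward. Suppose instead that $\xi>\frac12$ for all large times. Then either $p<\frac12$ at almost all those times, or $p>\frac12$ at one of them and forever afterward. In each case one mode lasts forever, contradicting Step 4.

So $\xi=\frac12$ at arbitrarily late times. Near such a time, we can choose one with $|\xi-\frac12|<\frac18$ and $p\ne\frac12$. From there, the solution follows one smooth field until it reaches the surface. Since $|\dot\xi|\le C\mu^2$, this takes at least $c\mu^{-2}>2T$, so (12) and (13) apply on arrival.

If it arrives in mode 0, then $\xi=\frac34+O(\mu)$, and both fields have $\dot p>0$ by (13) and (14). If it arrives in mode 1, then $\xi=\frac14+O(\mu)$, and both fields have $\dot p<0$. In either case it crosses transversally and continues uniquely in the other mode. The same argument applies at every subsequent crossing.

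Define

$$\Sigma_\theta=\mathcal T\cap\left\{p=\tfrac12,\ \left|\xi-\tfrac{1+2\theta}4\right|\le\tfrac18\right\}.$$

Starting on $\Sigma_\theta$, follow the mode $\theta$ field until it returns to $p=\frac12$. By (14), it leaves the surface transversally into the correct side. By the preceding argument, it returns transversally in $\Sigma_{1-\theta}$, after a time of at least $c\mu^{-2}$. This defines smooth maps $\Pi_\theta:\Sigma_\theta\to\Sigma_{1-\theta}$. Every infected solution eventually follows these two maps alternately.

*Step 6: The return map is a contraction.* Consider a passage from $\Sigma_\theta$ starting at time zero. Let $(\zeta,\eta)$ solve the variational equations

$$\dot\zeta=\mu^2\big[(\partial_\xi f)\zeta+(\partial_zf)\eta\big],\qquad\Gamma\dot\eta=(\partial_\xi g_\theta)\zeta+(\partial_zg_\theta)\eta,$$

with an initial vector tangent to $p=\frac12$ and $|\zeta(0)|+|\eta(0)|\le1$. On $[0,2T]$, estimate (10) and integration give

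$$\sup|\eta|\le1+C\sup|\zeta|,\qquad\sup|\zeta|\le1+C\mu\sup(|\zeta|+|\eta|).$$

Both suprema are therefore $O(1)$.

For $t\ge2T$, remove the component along the flow by setting $\omega=\eta-(\zeta/\dot\xi)\dot z$. By (13), $|\omega(2T)|\le C$. The velocity $(\dot\xi,\dot z)$ also solves the variational equations. Hence $\frac d{dt}(\zeta/\dot\xi)=\mu^2(\partial_zf)\omega/\dot\xi$, and

$$\Gamma\dot\omega=\left[\partial_zg_\theta-\frac{\mu^2}{\dot\xi}\,\Gamma\dot z\,\partial_zf\right]\omega.$$

The second matrix in brackets is $O(\mu^2)$ by (13). Thus (10) gives $|\omega|\le Ce^{-c/\mu^2}$ at the end of the passage.

Let the subscript $p$ denote the last component. The image of the initial vector under $D\Pi_\theta$ is the terminal value of

$$(\zeta,\eta)-\frac{\eta_p}{\dot p}(\dot\xi,\dot z)=(0,\omega)-\frac{\omega_p}{\dot p}(\dot\xi,\dot z).$$

By (13), the vector $(\dot\xi,\dot z)/\dot p$ is bounded. Therefore $D\Pi_\theta=O(e^{-c/\mu^2})$.

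In the coordinates $(\xi,y-Y(\xi))$, each $\Sigma_\theta$ is a compact box, since the only active constraint from $\chi$ is $v_0\ge0$. This change of coordinates and its inverse have uniformly bounded derivatives. For small $\mu$, the map $\Pi_1\circ\Pi_0$ is thus a contraction of $\Sigma_0$.

Its unique fixed point gives a periodic orbit. All crossings on this orbit are transversal, so nearby solutions are unique and depend continuously on their initial states over bounded times. The contraction then gives orbital asymptotic stability, and Step 5 gives attraction of every infected solution.

During the first $2T$ time units of each mode, $\xi$ changes by $O(\mu)$, and afterward it is monotone until the next crossing. This proves the stated range of $x_1$. Finally, an endemic equilibrium would be an infected solution that never switches, which Step 5 excludes. ∎

### Proof of Proposition 2

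System (1) is cooperative in $x$, and its right-hand side is nonincreasing in $o$. Comparison and Lemma 2 give $\underline x\le x^*(o)\le\bar x$.

We check that $x^*$ is continuous. If $o^k\to o$, every limit point of $x^*(o^k)$ is an equilibrium of (1) at $o$, so it is $0$ or $x^*(o)$. This suffices when $R(o)\le1$. If $R(o)>1$, then $x^*(o^k)\ne0$ for large $k$. Normalizing a subsequence that tends to zero would produce a nonzero nonnegative null vector of $B(o)-D(o)$. Multiplication by the left eigenvector in Lemma 1 excludes this.

Let $S=\{i:1-\underline x_i<\bar x_i\}$. For $\underline x\le x\le\bar x$,

$$0\le\mathbf e_S-\Phi_Sx\le\min(\bar x,\mathbf e-\underline x).$$

By hypothesis, the opinion vector

$$\hat o(x)=\Phi_S\big(\mathbf e/2-Q(\mathbf e_S-\Phi_Sx)\big)$$

lies in $[-\frac12,\frac12]^n$ and satisfies $S(\hat o(x))=S$. By (3), it makes the right-hand side of (2) vanish. Brouwer's theorem, applied to $x\mapsto x^*(\hat o(x))$ on the box $[\underline x,\bar x]$, gives an equilibrium $(x,\hat o(x))$.

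If $x=0$, then $\underline x=0$, so $S=\emptyset$ and $\hat o(x)=-\mathbf e/2$. The fixed point equation would give $\bar x=0$, contrary to $R_{\max}>1$. The equilibrium is therefore endemic. ∎
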